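# Rate-$T$ estimation in semiparametric mean and variance joint models for bounded integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean parameters of the mean and variance joint (MVJ) model of Liu & Yuan (2024) are known to be estimable at rate $\sqrt T$ by optimally weighted least squares. We show that the rate can be raised to $T$, for all mean parameters at once and without knowledge of the dispersion distribution. We consider every order $p_1,p_2\ge1$, on the parameter region where the link acts linearly. Let $h$ be the entropy rate of the counts and $\chi$ the exponential forgetting rate of the mean recursion. For almost every parameter with $h\ne\chi$, rate $T$ is attainable if and only if $h>\chi$ and a rank condition holds. An explicit two-step estimator then attains this rate, and its limit is a functional of a compound Poisson field. No estimator is faster on a set of such parameters of positive measure. Stationarity, and the existence and positivity of a density for the conditional mean at the relevant points, are proved rather than assumed.

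**Keywords:** Bernoulli convolution, Bounded integer-valued time series, Compound Poisson limit, Conditional mean, Semiparametric model, Super-consistency.

## 1 Introduction

Counts with a fixed upper limit, such as the number of occupied beds in a ward or a daily air quality grade, are recorded in many applications. A model for them has to respect both the integer values and the limit. Weiß (2018) gives an account of the subject.

McKenzie (1985) built an autoregression for such data from binomial thinning. Ristić et al. (2016) worked with a binomial conditional distribution, and Weiß & Jahn (2022) allowed negative autocorrelation by soft clipping. Liu & Yuan (2024) introduced the MVJ model, in which a random variable $r\in[0,1]$ with unspecified distribution controls the dispersion. Their main estimation result (Theorem 3.3) states that the optimally weighted least squares (OWLS) estimator of the mean parameter $\theta$ is asymptotically normal at rate $\sqrt T$. Aknouche & Francq (2023) studied such estimators for general observation-driven models. Armillotta & Gorgi (2024) showed that restrictions linking the mean and the variance can reduce the asymptotic variance. Their rate is also $\sqrt T$.

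The MVJ model contains information that these methods do not use. Recall that the random rounding of $x$ is the variable with values in $\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ and mean $x$. Let $\mu\in(0,d)$ and $k=\lfloor\mu\rfloor$. Given $r$, let $\kappa_1$ and $\kappa_2$ be independent random roundings of $(1-r)k$ and $(1-r)(k+1)+rd$. An MVJ count with mean $\mu$ equals $\kappa_1$ with probability $(\kappa_2-\mu)/(\kappa_2-\kappa_1)$, and equals $\kappa_2$ otherwise. Denote its distribution on $\mathcal D=\{0,\dots,d\}$ by $q(\cdot|\mu)$.

Throughout, $d\ge3$ and the distribution of $r$ is fixed and has support $[0,1]$. Every Beta distribution is allowed.

**Proposition 1.1** (Jumps of the conditional distribution).

(a) *Each $q(j|\cdot)$ is affine on every interval $[k,k+1)$ and is bounded away from zero on compact subsets of $(0,d)$.*

(b) *For $k=1,\dots,d-1$, the distributions $q_k^+=q(\cdot|k)$ and $q_k^-=\lim_{\mu\uparrow k}q(\cdot|\mu)$ are different.*

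The MVJ model is thus a threshold model whose threshold variable, the conditional mean, involves every component of $\theta$. Chan (1993) obtained rate $T$ and a compound Poisson limit for the threshold of a discontinuous autoregression. Chan & Kutoyants (2012) treated Bayes estimators, and Kang et al. (2022) treated change planes. In that literature a positive density for the threshold variable is assumed, or is inherited from continuously distributed innovations.

No such density is available in advance here. The conditional mean is a geometrically weighted sum of counts, like a Bernoulli convolution, and such sums can be singular (Erdős, 1939). Absolute continuity for almost every parameter was proved for independent digits by Solomyak (1995) and Shmerkin (2014). Bárány et al. (2022) covered digit probabilities that depend Hölder continuously on the past, under a transversality condition. Our digit probabilities are discontinuous, and we need the density to exist and be positive exactly at their points of discontinuity.

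We prove that this holds for almost every parameter above an entropy threshold, and that the density at these points vanishes below it. This yields an estimator whose error is smaller than that of OWLS by a factor of order $\sqrt T$, together with matching lower bounds.

Section 2 describes the model and the distribution of its conditional mean. Section 3 gives the estimator and the main theorems. Section 4 checks their conditions in examples, and Section 5 discusses their scope. All proofs are in Section S1 of the Supplementary Material below.

## 2 The MVJ$(p_1,p_2)$ model and its conditional mean

### 2.1 The linear region

Let $p_1,p_2\ge1$ and $\theta=(c,\phi_1,\dots,\phi_{p_1},\psi_1,\dots,\psi_{p_2})^{\mathsf T}$. In the MVJ$(p_1,p_2)$ model, $D_t$ has distribution $q(\cdot|\mu_t)$ given its past, where

$$\mu_t=\mathrm{CL}_\sigma\Big(c+\sum_{i=1}^{p_1}\phi_iD_{t-i}+\sum_{j=1}^{p_2}\psi_j\mu_{t-j}\,\Big|\,d\Big).\tag{2.1}$$

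On $[0,d]$ the clipped-Laplace link is $\mathrm{CL}_\sigma(x|d)=sx+d(1-s)/2$, with $s=d/(d+2\sigma\log2)$ and $\sigma>0$ fixed. Put

$$\phi(z)=s\sum_i\phi_iz^i,\qquad \psi(z)=1-s\sum_j\psi_jz^j=\prod_{j=1}^{p_2}(1-\lambda_jz),\qquad \rho=\max_j|\lambda_j|.$$

For $\rho<1$, write $\phi(z)/\psi(z)=\sum_{i\ge1}a_iz^i$ and $m=\{sc+d(1-s)/2\}/\psi(1)$. On $\mathcal W=\mathcal D^{\mathbb N}$ define

$$\mu(\theta,w)=m+\sum_{i\ge1}a_iw_i .$$

The *linear region* is the open set

$$\Theta_L=\{\theta:\ \rho<1,\ \ d(1-s)/2<\mu(\theta,w)<d(1+s)/2\ \text{ for all }w\in\mathcal W\}.$$

For $\theta\in\Theta_L$, equation (2.1) is solved by $\mu_t=\mu(\theta,W_t)$, where $W_t=(D_{t-1},D_{t-2},\dots)$. We take this as the definition of $\mu_t$. It is the only solution when $\sum|\psi_j|<1$, as Liu & Yuan assume. The region $\Theta_L$ contains the interior of their set $\Theta_1$, on which they derive the ARMA autocorrelation structure. It also contains parameters with negative coefficients.

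"Almost every" refers to Lebesgue measure. The null sets may depend on the distribution of $r$.

**Proposition 2.1.** *For almost every $\theta\in\Theta_L$, the model has a unique stationary distribution $\mathbb P_\theta$, and it is ergodic.*

We observe $D_1,\dots,D_T$ from this stationary process.

### 2.2 The density at the integers

Define the entropy rate and the forgetting rate by

$$h=-E_\theta\sum_{j\in\mathcal D}q(j|\mu_t)\log q(j|\mu_t),\qquad \chi=-\log\rho .$$

For a finite word $u$, let $[u]$ be the set of sequences in $\mathcal W$ that begin with $u$. For $k=1,\dots,d-1$, let $\mathcal L_k=\{w:\mu(\theta,w)=k\}$.

**Proposition 2.2.** *For almost every $\theta\in\Theta_L$ with $h\ne\chi$, there are finite measures $\nu_1,\dots,\nu_{d-1}$ on $\mathcal W$ such that:*

1. *For every word $u$, the function $x\mapsto\mathbb P_\theta(W_t\in[u],\mu_t\le x)$ is differentiable at $k$, with derivative $\nu_k[u]$.*
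2. *If $h>\chi$, the support of $\nu_k$ is $\mathcal L_k$. If $h<\chi$, then $\nu_k=0$.*
3. *For every $g\ge1$, the probability that $\mu_t$ and $\mu_{t+g}$ are both within $\varepsilon$ of $\mathbb Z$ is $o(\varepsilon)$ as $\varepsilon\to0$.*

With $\nabla$ the gradient in $\theta$, our rank condition is:

**(R)** The vectors $\nabla\mu(\theta,w)$, $w\in\mathcal L_1\cup\dots\cup\mathcal L_{d-1}$, span $\mathbb R^{1+p_1+p_2}$.

It does not involve the distribution of $r$, and it can be checked as follows.

**Proposition 2.3.** *Let $d_0=\lfloor(d-1)/2\rfloor$ and $a_*=\sum_i|a_i|$. Condition (R) holds for almost every $\theta\in\Theta_L$ such that:*

1. *the $\lambda_j$ of largest modulus is real;*
2. *$|a_j|\le d_0\sum_{i>j}|a_i|$ for all $j\ge1$;*
3. *the interval $[\min_w\mu(\theta,w)+a_*,\ \max_w\mu(\theta,w)-a_*]$ contains two integers.*

## 3 Estimation at rate $T$

### 3.1 A two-step estimator

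Let $\hat\theta_T\in\Theta_L$ be any estimator with $\sqrt T(\hat\theta_T-\theta)=O_{\mathbb P}(1)$.

**Remark 3.1.** Ordinary least squares over a compact set $\Theta\subset\Theta_L$ has this property for almost every $\theta$ in the interior of $\Theta$.

Put $\delta_T=T^{-1/3}$ and $\mathcal T=\{t:\log^2T<t\le T\}$, and let $\tilde\mu_t(b)=\mu(b,(D_{t-1},\dots,D_1,0,0,\dots))$. We first estimate the jumps $Y_k(j)=\log\{q_k^+(j)/q_k^-(j)\}$ by

$$\hat Y_k(j)=\log\frac{1+\#\{t\in\mathcal T: D_t=j,\ k\le\tilde\mu_t(\hat\theta_T)<k+\delta_T\}}{1+\#\{t\in\mathcal T: D_t=j,\ k-\delta_T\le\tilde\mu_t(\hat\theta_T)<k\}} .$$

We then set

$$M_T(b)=\sum_{t\in\mathcal T}\sum_{k=1}^{d-1}\hat Y_k(D_t)\,1\{\tilde\mu_t(b)\ge k\},\qquad \tilde\theta_T=\frac{\int b\,e^{M_T(b)}\,db}{\int e^{M_T(b)}\,db},$$

with both integrals over $\{b\in\Theta_L:\|b-\hat\theta_T\|\le\delta_T\}$. Averaging in place of maximizing is a classical device for discontinuous likelihoods (Ibragimov & Has'minskii, 1981). The distribution of $r$ is not used.

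To describe the limit, let $\Pi$ be a Poisson process of points $(k,x,w,j)\in\{1,\dots,d-1\}\times\mathbb R\times\mathcal W\times\mathcal D$ with intensity $dx\,\nu_k(dw)\,q_k^{\operatorname{sign}x}(j)$. Define

$$Z(v)=\exp\sum_{(k,x,w,j)\in\Pi}Y_k(j)\big[1\{x+v^{\mathsf T}\nabla\mu(\theta,w)\ge0\}-1\{x\ge0\}\big].$$

**Theorem 3.1.** *For almost every $\theta\in\Theta_L$ satisfying $h>\chi$ and (R),*

$$T(\tilde\theta_T-\theta)\ \xrightarrow{\ d\ }\ \frac{\int vZ(v)\,dv}{\int Z(v)\,dv}.$$

*The integrals are over $\mathbb R^{1+p_1+p_2}$ and converge almost surely.*

### 3.2 Optimality of the rate and of the conditions

A constant estimator is exact at one parameter value, so lower bounds have to allow a null set of exceptions.

**Theorem 3.2.** *Let $\bar\theta_T$ be any sequence of estimators, possibly using the distribution of $r$. For almost every $\theta\in\Theta_L$ with $h\ne\chi$:*

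1. *$T(\bar\theta_T-\theta)$ does not tend to zero in $\mathbb P_\theta$-probability.*
2. *If $h<\chi$ or (R) fails, then $T(\bar\theta_T-\theta)$ is not bounded in $\mathbb P_\theta$-probability.*

## 4 Examples

Take $d=15$, $\sigma=1$ and $r$ uniform, as in the simulations of Liu & Yuan (2024). Then $s\approx0.9154$, and the link is linear for means between about $0.635$ and $14.365$.

For $1\le\mu<14$, no value of $\kappa_1$ or $\kappa_2$ has probability above $1/2$. Hence $q(\cdot|\mu)$ has entropy at least $\log2$.

For $0.7\le\mu<1$ and $j\ge1$, we have $q(j|\mu)=\mu\,\mathbb P(\kappa_2=j)/j$. These probabilities sum to a number in $[0.139,0.2]$, and none exceeds $0.18$ times the sum. The entropy is therefore at least

$$-0.139\log0.139-0.861\log0.861-0.139\log0.18>0.64 .$$

Thus $h>\chi$ whenever $\mu_t$ stays in $[0.7,14)$ and $\rho\ge0.53$. The table lists three such parameters, with rounded values. The first two are the designs $M_3$ and $M_6$ of their setting (a).

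| Order | $\theta^{\mathsf T}$ | Range of $\mu_t$ | $a_*$ | $\rho$ |
|---|---|---|---|---|
| $(1,2)$ | $(-0.2,0.4,0.1,0.4)$ | $[0.83,10.96]$ | $0.68$ | $0.65$ |
| $(2,2)$ | $(-0.2,0.1,0.4,0.1,0.3)$ | $[0.71,11.54]$ | $0.72$ | $0.57$ |
| $(1,1)$ | $(0,0.3,0.6)$ | $[1.41,10.55]$ | $0.61$ | $0.55$ |

In each case the dominant root is real, all $a_i$ are positive, and $a_{j+p_2}\ge0.27a_j$. Since $d_0=7$, the hypotheses of Proposition 2.3 hold in a neighborhood of each parameter. Theorem 3.1 applies almost everywhere in these neighborhoods. Appending small positive coefficients to the third parameter gives such an open set for every order $(p_1,p_2)$.

In the other direction, $h\le\log(d+1)$ always. So rate $T$ is unattainable almost everywhere on $\{\rho<1/(d+1)\}$.

## 5 Discussion

The rounding in the MVJ model makes the conditional distribution jump whenever the conditional mean crosses an integer. If $h>\chi$ and (R) holds, these jumps determine the whole mean parameter to within order $1/T$. The weights of Liu & Yuan (2024) are optimal among least squares weights, but the resulting estimator then does not have the optimal rate.

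Our results do not cover parameters at which the curved part of the link is used, models with $p_2=0$, or the critical set $h=\chi$. The exceptional null set is not explicit. When $h<\chi$ we exclude rate $T$ but do not determine the best rate. Finally, the gain relies on the conditional distribution specified by the model, whereas least squares is consistent as soon as the mean is correctly specified.

## Supplementary Material

## S1 Proofs

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. By Proposition 1.1(a), there is $q_0>0$ with $q(j|\mu)\ge q_0$ for all $j$ and all $\mu\in[d(1-s)/2,d(1+s)/2]$. We write $\tau w=(w_2,w_3,\dots)$ and $S_\alpha(w)=\sum_i\alpha_iw_i$.

### S1.1 Proof of Proposition 1.1

Let $k\le\mu<k+1$. The distribution of $(\kappa_1,\kappa_2)$ depends on $\mu$ only through $k$, so $q(j|\cdot)$ is affine on this interval. Since $E(\kappa_2-\mu|r)\ge r(d-\mu)$ and $E(\mu-\kappa_1|r)\ge r\mu$,

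$$q(j|\mu)\ge\frac{d-\mu}{d}E\{r1(\kappa_1=j)\}\quad(j\le k),\qquad q(j|\mu)\ge\frac{\mu}{d}E\{r1(\kappa_2=j)\}\quad(j>k).$$

Both expectations are positive because $r$ has full support. This proves (a).

The variance of $q(\cdot|\mu)$ is $E\{(\mu-\kappa_1)(\kappa_2-\mu)\}$. With $\vartheta_i=E(r^i)$, the variances of $q_k^+$ and $q_k^-$ are

$$\vartheta_1k+\vartheta_2k(d-k-1)\quad\text{and}\quad\vartheta_1(d-k)+\vartheta_2(k-1)(d-k).$$

Their difference is $(2k-d)E\{r(1-r)\}$, which is nonzero unless $k=d/2$.

Let $k=d/2\ge2$. Under $q_k^+$, the variables $k-\kappa_1$ and $\kappa_2-k$ are random roundings of $x=rk$ and $y=1+r(k-1)$. Under $q_k^-$ their roles are exchanged. The third central moments are therefore $\pm E\{xH(y)-yH(x)\}$, where $H$ interpolates the squares linearly between integers. The ratio $H(x)/x$ is constant on $(0,1]$ and strictly increasing afterwards. For $0<r<1$ we have $y>\max(x,1)$, so the expectation is positive. This proves (b). ∎

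### S1.2 Generic coefficients

For almost every $(\phi,\psi)$ with $\rho<1$, the following three properties hold.

**(G1)** The $\lambda_j$ are distinct and nonzero, $\phi(z)$ and $\psi(z)$ are coprime, and no $a_i$ vanishes. The $\lambda_j$ of modulus $\rho$ are either one real number $\lambda$, or a pair $\lambda,\bar\lambda$ with $\arg\lambda/\pi$ irrational. Put $\mathbb K=\mathbb R$ or $\mathbb K=\mathbb C$ accordingly.

**(G2)** For some $\gamma>0$ and infinitely many $n$, every nonzero polynomial $P$ of degree at most $n$ with coefficients in $\{-d,\dots,d\}$ satisfies $|P(\lambda)|\ge\gamma^n$.

**(G3)** $\sum_{i\ge0}\sin^2\{\pi\operatorname{Re}(\zeta\lambda^i)\}\ge\gamma\log|\zeta|-C$ for all nonzero $\zeta\in\mathbb K$.

Simple roots are smooth local coordinates for $\psi$. This gives (G1), and shows that it suffices to have (G2) and (G3) for almost every real and almost every complex $\lambda$. Property (G2) fails only on a set of dimension zero in the unit disc (Shmerkin & Solomyak, 2016, Proposition 3.2).

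For (G3) we use the Erdős–Kahane theorem. Outside a set of $\lambda$ of dimension zero, the sum $\sum_{i\ge0}\lambda^iV_i$ of independent nondegenerate Bernoulli variables with a common distribution has a Fourier transform bounded by $C|\zeta|^{-\gamma}$. See Shmerkin (2014, Proposition 2.3) for real $\lambda$ and Shmerkin & Solomyak (2016, Theorem D(i)) for nonreal $\lambda$. For success probability $1/4$, the squared modulus of the transform is $\prod_i[1-\frac34\sin^2\{\pi\operatorname{Re}(\zeta\lambda^i)\}]$. Taking logarithms gives (G3).

We fix such $(\phi,\psi)$ and use $m$ as the remaining parameter. By Fubini's theorem, it suffices to prove Propositions 2.1 and 2.2 for almost every $m$. The stationary probabilities constructed below are limits of Borel functions of $\theta$, so the parameter sets involved are measurable.

Choose $\rho_1\in(0,\rho)$ larger than the moduli of the remaining roots. Let $\mathcal A$ be the class of real sequences $\alpha$ such that

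$$|\alpha_i-\operatorname{Re}(\zeta\lambda^i)|\le C_0\rho_1^i\quad(i\ge1)\qquad\text{for some }\zeta\in\mathbb K\text{ with }C_0^{-1}\le|\zeta|\le C_0 .$$

By partial fractions and $|1-\lambda^j|\ge1-\rho$, we can fix $C_0$ so that $\mathcal A$ contains all the sequences

$$\alpha^{(\ell)}=(\rho^{-\ell}a_{\ell+i})_{i\ge1}\ \ (\ell\ge0),\qquad(a_i-a_{j+i})_{i\ge1}\ \ (j\ge1),\qquad(0,a_1,a_2,\dots).$$

We also need the following case of Shmerkin (2019, Theorem 1.11).

> Let $\mathbf T$ be an irrational rotation of the circle, or the identity on a point, and let $0<\varrho<1$. Let $\Delta(x)$ be probability measures on a fixed compact interval, with a bounded number of atoms whose positions and weights are continuous at almost every $x$. Let $P_x$ be the distribution of $\sum_{i\ge0}\varrho^iX_i$, with independent $X_i\sim\Delta(\mathbf T^ix)$. Suppose that the $P_x$ are nonatomic and weakly continuous in $x$. Suppose also that for almost every $x$ there is $R$ such that, for infinitely many $n$, different values of $(X_0,\dots,X_{n-1})$ give partial sums at least $\varrho^{Rn}$ apart. Then for each $\kappa>1$, uniformly in $x$,
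> $$\lim_{n\to\infty}\frac{\log\sum_IP_x(I)^\kappa}{(\kappa-1)\log2^{-n}}=\min\Big\{1,\ \frac{\int\log\sum_y\Delta(x')(\{y\})^\kappa\,dx'}{(\kappa-1)\log\varrho}\Big\},$$
> where $I$ runs over the dyadic intervals of length $2^{-n}$ and $dx'$ is the invariant probability measure.

**Lemma S1.** *Let $L$ be even and $0<\beta<\beta_0\le1$. Let $\pi$ be a distribution on $\mathcal D^L$ with $\max\pi\le\rho^{\beta_0L}$. If the successive $L$-blocks of $w$ are independent with distribution $\pi$, then $\mathbb P(S_\alpha\in I)\le C|I|^\beta$ for all $\alpha\in\mathcal A$ and all intervals $I$.*

*Proof.* First let $\alpha_i=\operatorname{Re}(\zeta\lambda^i)$ with $|\zeta|=1$. In the real case we may take $\zeta=1$. Apply the quoted theorem with $\varrho=\rho^L$, $\mathbf T\zeta=\zeta(\lambda/\rho)^L$, and $\Delta(\zeta)$ the distribution of $\sum_{i\le L}\alpha_iw_i$.

We check its hypotheses. By (G2), different words give different atoms of $\Delta(\zeta)$ for all but finitely many $\zeta$, and always in the real case. Since $\max\pi<1$, Lévy's criterion shows that every $P_\zeta$ is nonatomic. The continuity requirements are clear. In the real case, separation is (G2). In the complex case,

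$$\operatorname{Leb}\{\zeta:|\operatorname{Re}(\zeta P(\lambda))|\le(4d+2)^{-n}|P(\lambda)|\}\le C(4d+2)^{-n}.$$

There are at most $(2d+1)^{n+1}$ polynomials, so separation follows from (G2) and the Borel–Cantelli lemma.

The limit in the theorem is at least $\beta_0$. Fix $\beta'\in(\beta,\beta_0)$. Taking $\kappa$ large gives $P_\zeta(I)\le C|I|^{\beta'}$ uniformly in $\zeta$.

For general $\alpha$, cut the digits into long blocks of length $L'$, a multiple of $L$. Suppose $S_\alpha\in I$ with $|I|\le\rho^{NL'}$. For each $b\le N$, the contribution of the $b$th long block then lies in an interval of length $C\rho^{bL'}$ determined by the preceding blocks. For $b\ge b_0(L')$, replacing $\alpha_i$ by $\operatorname{Re}(\zeta\lambda^i)$ changes this contribution by at most $\rho^{bL'}$. By the first case, its conditional probability of lying in the interval is at most $C\rho^{\beta'L'}$, with $C$ independent of $L'$. Choose $L'$ so that this is at most $\rho^{\beta L'}$, and multiply over $b$. ∎

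### S1.3 Regeneration and proof of Proposition 2.1

The conditional probability of the $n$ most recent digits, given the older ones, is

$$p_m^n(w)=\prod_{j=1}^nq\big(w_j\,|\,m+S_a(\tau^jw)\big).$$

**Lemma S2.** *There is a countable set of values of $m$ such that the following holds for every compact set $A$ of admissible values that avoids it. For each $\eta>0$ there are $\delta_\eta>0$ and $C$ with*

$$p_m^n(w)\le Ce^{\eta n}p_{m'}^n(w')$$

*whenever $m,m'\in A$, $|m-m'|\le\delta_\eta$, and $w,w'$ agree in their first $n$ places.*

*Proof.* For $g\ge1$, the polynomial $\sum_{l=0}^{p_2}e_lz^{lg}=\prod_j(1-\lambda_j^gz^g)$ is divisible by $\psi(z)$. Hence $\sum_le_lS_a(\tau^{lg}w)$ depends on finitely many digits and takes finitely many values. Also $\sum_le_l\ne0$. So there are only finitely many $m$ for which, for some $w$, the means $m+S_a(\tau^{lg}w)$, $0\le l\le p_2$, are all integers. Exclude these values for every $g$.

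Let $\eta'>0$. By Szemerédi's (1975) theorem, for large $L$ every subset of $\{1,\dots,L\}$ with at least $\eta'L$ elements contains an arithmetic progression of length $p_2+1$. Thus fewer than $\eta'L$ of any $L$ consecutive means are integers. By compactness of $A\times\mathcal W$, there is $\delta_0>0$ such that fewer than $\eta'L$ of them are within $\delta_0$ of an integer.

Take $\delta_\eta<\delta_0/2$. Apart from a bounded number of indices near $n$, the means in the $j$th factors of the two products differ by at most $2\delta_\eta$. The ratio of these factors is at most $1+C\delta_\eta$, except at $\eta'n+C$ indices or fewer, where it is at most $1/q_0$. Take $\eta'$ and $\delta_\eta$ small. ∎

We fix such a set $A$. Countably many of them cover almost all admissible $m$. The constants in the next two lemmas are uniform over $m\in A$ and $\alpha\in\mathcal A$.

**Lemma S3.** *There is $\beta\in(0,1)$ such that $\mathbb P_m\{S_\alpha(W_n)\in I\,|\,W_0=w\}\le C(|I|+\rho^n)^\beta$ for all $w$, $n$ and intervals $I$.*

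*Proof.* Choose $\beta\in(0,1/3]$ with $1-q_0\le\rho^{3\beta}$. Choose $\eta$ and an even $L$ such that the factor $Ce^{\eta L}$ of Lemma S2 is at most $\rho^{-\beta L}$. Let $m'$ be a point of a fixed finite $\delta_\eta$-net of $A$ that is within $\delta_\eta$ of $m$, and put $\pi(v)=p_{m'}^L(v00\dots)$. Then $\max\pi\le\rho^{3\beta L}$.

We may assume $|I|+\rho^n\le1$. Let $N$ be the largest integer with $\rho^{NL}\ge|I|+\rho^n$. The distribution of the $NL$ most recent digits is at most $\rho^{-\beta NL}\pi^{\otimes N}$, and the older digits contribute $O(\rho^{NL})$ to $S_\alpha$. Lemma S1 with exponent $2\beta$ gives the bound $C\rho^{\beta NL}$. ∎

We now adapt the regenerative construction of Comets et al. (2002); see Gallo & Garcia (2013) for discontinuous kernels. Fix $\omega\in(0,q_0]$ and write

$$q(j|\mu)=\tfrac\omega2\,1(j\le1)+(1-\omega)q^\circ(j|\mu),\qquad q^\circ\ge q_0/2 .$$

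Define $Q(\mu,U)=j$ for $U\in[jq_0/2,(j+1)q_0/2)$, $j\in\mathcal D$. Cut the rest of $[0,1]$ into consecutive intervals of lengths $q^\circ(j|\mu)-q_0/2$, and let $Q=j$ on the $j$th of them.

The *driving variables* are independent $B_t\sim\text{Bernoulli}(\omega)$, fair bits $V_t$, and uniform variables $U_t$. Put $D_t=V_t$ if $B_t=1$, and $D_t=Q(\mu_t,U_t)$ otherwise.

Let $K_t$ be the number of past digits that must be read to find $D_t$. Precisely, $K_t=0$ if $B_t=1$. Otherwise $K_t$ is the least $n\le\infty$ such that $Q(\mu(\theta,w),U_t)$ is the same for all $w$ beginning with $D_{t-1},\dots,D_{t-n}$. Call $t$ *free* if

$$B_t=1\quad\text{and}\quad K_{t+n}<n\ \text{ for all }n\ge1 .$$

Checking these requirements in order is the *trial* at $t$. By induction, whether it has failed by time $t+n$ depends only on $B_t$ and the driving variables at $t+1,\dots,t+n$. As long as it has not failed, the same is true of $D_{t+1},\dots,D_{t+n}$. In particular, freeness does not depend on the past from which the process is run.

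Let $X_t=(D_t,1\{t\text{ is free}\})$. The *skeleton* is the sequence $(D_t)$ with the digits at free times replaced by a star.

**Lemma S4.** *Each time is free with probability at least some $\gamma_0>0$. Moreover:*

(a) *A given set of $n$ times contains no free time with probability at most $Ce^{-\gamma n}$.*

(b) *There is a stationary ergodic solution, unique in distribution. A solution started from any past agrees with it from its first free time onward.*

(c) *For every word $u$, uniformly in $w$ and in intervals $I$,*
$$\big|\mathbb P_m\{W_n\in[u],S_\alpha(W_n)\in I\,|\,W_0=w\}-\mathbb P_m\{W_0\in[u],S_\alpha(W_0)\in I\}\big|\le C_ue^{-\gamma n}.$$

(d) *Given the skeleton, the digits at the free times are independent fair bits.*

(e) *Split an interval of times into a core and two end zones of length $l$. Given the $X_t$ outside the interval, the probability that both end zones contain a free time and the core digits form the word $v$ is at most $l^2\gamma_0^{-2}\,\mathbb P_m(\text{core}=v)$.*

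*Proof.* If $K_{t+n}\ge n$, then $\mu_{t+n}$ is within $C\rho^n$ of an integer, or $U_{t+n}$ is within $C\rho^n$ of a cut point of $Q(\mu_{t+n},\cdot)$. By Lemma S3 this has probability at most $C\rho^{\beta n}$.

Choose $n_0$ with $\sum_{n>n_0}C\rho^{\beta n}\le1/2$. By averaging, some value of $(D_{t+1},\dots,D_{t+n_0})$ gives conditional probability at least $1/2$ that $K_{t+n}<n$ for all $n>n_0$. This word is produced without reading any past digit with probability at least $\{(1-\omega)q_0/2\}^{n_0}$. We can therefore take $\gamma_0=\frac\omega2\{(1-\omega)q_0/2\}^{n_0}$.

Let $\Gamma$ be the number of times that a trial examines, up to and including its failure. The two bounds just proved give $E(e^{\gamma\Gamma};\Gamma<\infty)\le1-\gamma_0/2$ for small $\gamma$. Start a trial at the first time of the given set. After each failure, start another at the first time of the set that has not been examined. These trials are independent copies of one another. If no time of the set is free, the lengths of the failed trials add up to at least $n$. This has probability at most $e^{-\gamma n}\sum_{i\ge1}(1-\gamma_0/2)^i$, proving (a).

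By (a), there are free times arbitrarily far in the past. Solutions started at time $-n$ therefore stabilize as $n\to\infty$. The limit is a solution and is a stationary function of the present and past driving variables, so it is ergodic. Agreement from a free time onward gives uniqueness. This proves (b), and with it Proposition 2.1.

Letting $n\to\infty$ in Lemma S3 gives

$$\mathbb P_m\{S_\alpha(W_0)\in I\}\le C|I|^\beta.\tag{S1}$$

If $[0,n/2]$ contains a free time, the solution started from $w$ and the stationary solution share the first $\lfloor n/2\rfloor$ coordinates of $W_n$. Their values of $S_\alpha$ then differ by at most $C\rho^{n/2}$. Apply (a), and (S1) at the endpoints of $I$, to get (c).

Changing $V_t$ at a free time changes neither any other digit nor any of the variables $K_{t'}$. Such changes preserve both the skeleton and the probability measure, which proves (d).

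For (e), let $t<t'$ lie in the two end zones. Both are free exactly when the trial at $t$ survives through $t'-1$ and $t'$ is free. These two events depend on the driving variables in $[t,t')$ and $[t',\infty)$, so their intersection has probability at least $\gamma_0^2$. On it, the restrictions of $X$ to $(-\infty,t)$, $[t,t')$ and $[t',\infty)$ are functions of the driving variables in the respective intervals. Given that $t,t'$ are free, the core is thus independent of the outside, and equals $v$ with probability at most $\gamma_0^{-2}\mathbb P_m(\text{core}=v)$. Sum over $t$ and $t'$. ∎

### S1.4 Regularity of the stationary distribution

In Sections S1.4 and S1.5 we also write $\mathbb P_m$ for the distribution of $w=W_0$. For a word $u$ and $\alpha\in\mathcal A$, put

$$F_m(y)=\mathbb P_m(w\in[u],\ S_\alpha\le y),\qquad F_m^\varepsilon(y)=\frac{F_m(y+\varepsilon)-F_m(y)}{\varepsilon}\qquad(0<|\varepsilon|\le1).$$

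**Lemma S5.** *Let $m\in A$. With constants that depend on $m$ and $u$ but not on $\alpha$:*

(a) *If $h<\chi$, then $\int\min(1,F_m^\varepsilon)\,dy\le C|\varepsilon|^\gamma$.*

(b) *If $h>\chi$, then $F_m$ has a density $f_m$, and $\int|F_m^\varepsilon-f_m|\,dy\le C|\varepsilon|^\gamma$.*

In (b) we follow Shmerkin's (2014) idea of combining a factor of full dimension with a factor whose Fourier transform decays. The free times supply the convolution structure that dependent digits lack. The comparison with independent blocks is in the spirit of Jordan & Rapaport (2021).

*Proof.* Cut the first $n=NL$ positions into $N$ blocks of length $L$, an even square. Give each block two end zones of length $\sqrt L$.

*Step 1: bad blocks are rare.* Consider an event determined by the core digits and the $B_t$ of a block, whose probability tends to zero as $L\to\infty$. Call a block *bad* if this event occurs or if an end zone has no free time.

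By Lemma S4(a),(b), the conditional probability of the event, given the driving variables before the block, tends to zero uniformly. Together with Lemma S4(a), this shows that any $i$ given blocks are all bad for the same one of the three reasons with probability at most $o(1)^i$. A union bound gives, for each $\eta>0$ and all large $L$,

$$\mathbb P_m(\text{more than }\eta N\text{ blocks are bad})\le3e^{-N}.\tag{S2}$$

*Step 2: proof of (a).* Take $h<h'<h''<\chi$. By the Shannon–McMillan theorem, some set of at most $e^{h'L}$ core words has probability tending to one. Apply Step 1 to its complement. Outside the event in (S2), the first $n$ digits take at most

$$2^N(d+1)^{\eta n+2N\sqrt L}e^{h'n}\le e^{h''n}$$

values, for $\eta$ small and $L$ large. Let $n$ be the least multiple of $L$ with $\rho^n\le|\varepsilon|$. The corresponding part of $F_m^\varepsilon$ is supported on a set of measure at most $Ce^{h''n}|\varepsilon|$. The remaining part has integral at most $3e^{-N}$. This proves (a).

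*Step 3: a truncation that depends only on the skeleton.* Now take $\chi<h'<h''<h$ and an integer $J$ with $(J-1)h'>J\chi$. Call a core word *heavy* if its probability exceeds $e^{-h'L}$. There are at most $e^{h'L}$ heavy words. Fix $\omega$ so small that at most $e^{h''L}$ words lie within Hamming distance $2\omega L$ of a heavy word. By the Shannon–McMillan theorem, their total probability tends to zero. Apply Step 1 to the event that the core is such a word or that more than $2\omega L$ of the $B_t$ in the block equal one.

Call a block *good* if both end zones contain a free time and no choice of bits at its free times makes the core heavy. A block that is not bad is good. Let $G$ be the event that at least $(1-\eta)N$ blocks are good. Then $G$ depends only on the skeleton, and $\mathbb P_m(G^c)\le3e^{-N}$. Define

$$\widehat F_G(\xi)=E_m\big[1_{G\cap[u]}\exp(2\pi\mathrm i\xi S_\alpha)\big].$$

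Let $N$ be a multiple of $J$, and let $\mathcal I_j$ be the union of the blocks whose index is congruent to $j$ modulo $J$. Let $\mathcal Y_j$ be generated by the skeleton on $\mathcal I_j$ and the digits at the positions $i\le|u|$ of $\mathcal I_j$. Put $S^{(j)}=\sum_{i\notin\mathcal I_j}\alpha_iw_i$. By Lemma S4(d),

$$\widehat F_G(\xi)=E_m\{\Phi_j(\xi)\Psi_j(\xi)\},\tag{S3}$$

where $\Phi_j$ is $\mathcal Y_j$-measurable and

$$|\Phi_j(\xi)|^2=\prod_{\substack{i\in\mathcal I_j,\ i>|u|\\ i\text{ free}}}\cos^2(\pi\xi\alpha_i),\qquad\Psi_j(\xi)=E_m\big[1_{G\cap[u]}\exp(2\pi\mathrm i\xi S^{(j)})\,\big|\,\mathcal Y_j\big].$$

*Step 4: the factor $\Psi_j$.* Let $\pi_0$ be the distribution of a core conditioned not to be heavy, padded with zeros in the end zones. For large $L$, $\max\pi_0\le2e^{-h'L}$. Let $\pi$ be the distribution on $\mathcal D^{JL}$ that has zeros in the block of class $j$ and independent $\pi_0$-blocks elsewhere. For large $L$, $\max\pi\le\rho^{JL}$, so Lemma S1 applies to $\pi$ with exponent $1-\eta$.

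Let $|I|=\rho^n$. To bound $\mathbb P_m(G,S^{(j)}\in I\,|\,\mathcal Y_j)$, first specify the blocks outside $\mathcal I_j$ that are not good, their digits, and the digits in the end zones. There are at most $2^N(d+1)^{\eta n+2N\sqrt L}$ choices. For each choice, the sum over the remaining cores is confined to an interval of length $C\rho^n$.

By repeated use of Lemma S4(e), the remaining blocks are good and have given cores $v_b$ with conditional probability at most $(L\gamma_0^{-2})^N\prod_b\pi_0(v_b)$. Filling the omitted blocks with the most likely word of $\pi_0$ turns the product into a $\pi^{\otimes N/J}$-probability, at the cost of a factor at most $(d+1)^{\eta n}$. Hence, for large $L$,

$$\mathbb P_m(G,S^{(j)}\in I\,|\,\mathcal Y_j)\le C\big\{2L\gamma_0^{-2}(d+1)^{2\sqrt L}\big\}^N(d+1)^{2\eta n}\rho^{(1-\eta)n}\le Ce^{C_1\eta n}\rho^n,$$

where $C_1=1+\chi+2\log(d+1)$. Convolve the conditional measure defining $\Psi_j$ with the uniform density on $[0,\rho^n/2]$. The result has mass at most one and is bounded by $Ce^{C_1\eta n}$. Plancherel's theorem gives

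$$\int_{|\xi|\le\rho^{-n}}|\Psi_j(\xi)|^2\,d\xi\le Ce^{C_1\eta n}.\tag{S4}$$

*Step 5: the factor $\Phi_j$.* Given $R\ge2$, let $N$ be the least multiple of $J$ with $\rho^{-n}\ge2R$. Let $R/2\le|\xi|\le2R$ and $i_0=\lceil\log R/\log(1/\rho_1)\rceil$. Then $\sum_{i\ge i_0}|\xi\alpha_i-\operatorname{Re}(\xi\zeta\lambda^i)|\le C$. Also $|\xi\zeta\lambda^{i_0}|\ge R^\gamma/C$, because $\rho_1<\rho$. The indices $i>n$ contribute $O(1)$ to the sum in (G3), so

$$\sum_{|u|<i\le n}\sin^2(\pi\xi\alpha_i)\ge\gamma\log R-C .$$

Assign $\xi$ to a class $j$ that carries at least a fraction $1/J$ of this sum.

Mark each $i\in\mathcal I_j$ with $i>|u|$ independently, with probability $\sin^2(\pi\xi\alpha_i)$. Then $E_m|\Phi_j(\xi)|^2$ is the probability that no marked position is free. By Lemma S4(a),

$$E_m|\Phi_j(\xi)|^2\le C\prod_i\{1-(1-e^{-\gamma})\sin^2(\pi\xi\alpha_i)\}\le CR^{-\gamma_1},\tag{S5}$$

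where $\gamma_1>0$ does not depend on $\eta$ or $L$.

*Step 6: conclusion.* Apply the Cauchy–Schwarz inequality in (S3), integrate over the frequencies assigned to $j$, and sum over $j$. By (S4) and (S5), choosing first $\eta$ small and then $L$ large,

$$\int_{R/2\le|\xi|\le2R}|\widehat F_G(\xi)|^2\,d\xi\le CR^{-\gamma_1}e^{C_1\eta n}\le CR^{-\gamma_1/2}.$$

Let $\varphi_R$, $R=2,4,8,\dots$, be the kernels of a smooth Littlewood–Paley decomposition. They have bounded $L^1$ norms and mass $O(1/R)$ outside $[-1,1]$. Since $S_\alpha$ is uniformly bounded,

$$\|\varphi_R*dF_m\|_1\le C\{R^{-\gamma_1/4}+R^{-1}+\mathbb P_m(G^c)\}\le CR^{-\gamma},$$

where we take $\gamma<1$. Summing over $R$, and adding the smooth low-frequency term, shows that $dF_m$ has a density $f_m$. Bernstein's inequality gives

$$\|f_m(\cdot+x)-f_m\|_1\le C|x|+C\sum_R\min(1,R|x|)R^{-\gamma}\le C|x|^\gamma\qquad(|x|\le1).$$

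Averaging over $x$ between $0$ and $\varepsilon$ proves (b). ∎

### S1.5 Proof of Proposition 2.2

Lemma S5 concerns typical points $y$ for a fixed $m$. We need the single point $y=k-m$, and the distribution itself moves with $m$. The next lemma lets us hold the distribution fixed on short intervals of $m$.

For $\ell\ge0$ and $x\in\mathbb R$, take $\alpha=\alpha^{(\ell)}$ and $y(m)=\rho^{-\ell}(x-m)$. Let $A'\subset A$ be measurable and $0<\delta<1$. Choose a representative in each nonempty cell $A'\cap[i\delta,(i+1)\delta)$, and let $\bar m$ be the representative of the cell of $m$.

**Lemma S6.** *Fix $u$ and $M\ge1$. For $\delta^{3M}\le|\varepsilon|\le\delta$,*

$$\rho^{-\ell}\int_{A'}\big|F_m^\varepsilon(y(m))-F_{\bar m}^\varepsilon(y(m))\big|\,dm\le C\delta^{\beta/2},\tag{S6}$$

*with $C$ independent of $\ell,x,\delta,\varepsilon$. Also, for fixed $g\ge1$ and $k$,*

$$\int_A\mathbb P_m\{|\mu_0-k|\le\delta,\ \operatorname{dist}(\mu_{-g},\mathbb Z)\le\delta\}\,dm\le C\delta^{1+\beta/2}.\tag{S7}$$

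*Proof.* We may assume that $\delta$ is small. Let $n=\lceil C_2\log(1/\delta)\rceil$, with $C_2$ so large that $\rho^n\le\delta^2$ and the error in Lemma S4(c) is $O(\delta^{6M})$. Put $z(w)=x-\sum_ia_{\ell+i}w_i$, and define

$$H_{\bar m}=\{w:|z(w)-\bar m|\le2\delta\},\qquad \mathcal E=\bigcup_{j=1}^n\bigcup_{k'=1}^{d-1}\{w:|z(w)+S_a(\tau^jw)-k'|\le2\delta\}.$$

We claim that for each $\eta>0$,

$$\sum_{\bar m}\sup_{m\in A}\mathbb P_m(H_{\bar m})\le Ce^{2\eta n},\qquad\sum_{\bar m}\sup_{m\in A}\mathbb P_m(H_{\bar m}\cap\mathcal E)\le Cne^{3\eta n}\delta^\beta.\tag{S8}$$

Enlarge each set to the union of the cylinders of length $2n$ that meet it. The defining inequalities then hold with $3\delta$, and each $w$ belongs to at most eight of the enlarged sets $H_{\bar m}$. On cylinders of length $2n$, Lemma S2 gives $\mathbb P_m\le Ce^{2\eta n}\sum_{m'}\mathbb P_{m'}$, where $m'$ runs over a finite net that depends only on $\eta$. This proves the first bound.

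For the second bound, note that $z(w)+S_a(\tau^jw)$ is a function of $w_1,\dots,w_j$ plus

$$\sum_i(a_i-a_{\ell+j+i})w_{j+i}.$$

The coefficient sequence belongs to $\mathcal A$. By Lemma S2, the conditional distribution of $\tau^jw$ given $w_1,\dots,w_j$ is at most $Ce^{\eta n}\mathbb P_{m'}$. So by (S1) the enlarged set $\mathcal E$ has $\mathbb P_{m'}$-probability at most $Cne^{\eta n}\delta^\beta$. This proves (S8).

The measure $(p_m^n/p_{\bar m}^n)\,d\mathbb P_{\bar m}$ describes a process that uses the value $m$ during its last $n$ steps. By Lemma S4(c), using it in place of $\mathbb P_m$ changes $F_m^\varepsilon$ by $O(\delta^{3M})$. The integrand in (S6) vanishes unless $y(m)$ lies in a fixed bounded interval, so this changes the left side of (S6) by $O(\delta^{3M})$.

A sequence $w$ contributes to the integrand at $m$ only if $|z(w)-m|\le\rho^\ell|\varepsilon|$, and then $w\in H_{\bar m}$. If also $w\notin\mathcal E$, no integer separates the corresponding means in $p_m^n(w)$ and $p_{\bar m}^n(w)$, so their ratio is $1+O(n\delta)$. On $\mathcal E$ the ratio is at most $Ce^{\eta n}$. Integrating over $m$ first, the left side of (S6) is at most

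$$C\delta^{3M}+C\sum_{\bar m}\big\{n\delta\,\mathbb P_{\bar m}(H_{\bar m})+e^{\eta n}\mathbb P_{\bar m}(H_{\bar m}\cap\mathcal E)\big\}\le Cne^{4\eta n}\delta^\beta .$$

Taking $\eta$ small gives (S6).

For (S7), take $A'=A$, $\ell=0$ and $x=k$. Once $n\ge g$, the event in (S7) is contained in $H_{\bar m}\cap\mathcal E$. Each cell has length at most $\delta$, so (S8) applies. ∎

We now prove the proposition.

*Part 3.* By (S7) with $\delta=2^{-i}$, the probabilities there, multiplied by $2^i$, are summable for almost every $m$. Monotonicity in $\delta$ gives the claim.

*Part 1.* Treat the sets $\{h>\chi\}$ and $\{h<\chi\}$ separately. Write $\langle z\rangle=|z|$ on the first and $\langle z\rangle=\min(1,|z|)$ on the second. Let $A_M$ be the subset on which Lemma S5 holds with $C=M$ and $\gamma=1/M$ for every $\alpha^{(\ell)}$. These subsets exhaust the set under consideration as $M\to\infty$.

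Put $\varepsilon_i=e^{-\sqrt i}$ and $\delta=\varepsilon_i^{1/(2M)}$, and let $\varepsilon,\varepsilon'\in\{\pm\varepsilon_i,\pm\varepsilon_{i+1}\}$. Apply (S6) with $A'=A_M$, and then Lemma S5 at each of the $O(1/\delta)$ representatives. Uniformly in $\ell$ and $x$,

$$\rho^{-\ell}\int_{A_M}\big\langle F_m^\varepsilon(y(m))-F_m^{\varepsilon'}(y(m))\big\rangle\,dm\le C\delta^{\beta/2}+C\delta^{-1}\varepsilon_i^{1/M}\le C\varepsilon_i^\gamma.\tag{S9}$$

The right side is summable in $i$. So for almost every $m\in A_M$, the two sequences $F_m^{\pm\varepsilon_i}(y(m))$ converge to a common finite limit. Since $F_m$ is monotone and $\varepsilon_{i+1}/\varepsilon_i\to1$, it is differentiable at $y(m)$.

Take $\ell=0$ and $x=k$. The derivatives are nonnegative and additive over the cylinders $[u]$. They therefore define a finite measure $\nu_k$ on $\mathcal W$.

*Part 2.* If $h<\chi$, the argument for (S9) also bounds the integral of $\langle F_m^\varepsilon(y(m))\rangle$. Hence $\nu_k=0$ for almost every $m$.

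Let $h>\chi$. A cylinder disjoint from $\mathcal L_k$ has $\nu_k$-measure zero, because its means stay away from $k$ by compactness. For the converse we use a density point argument, as Mauldin & Simon (1998) did for Bernoulli convolutions. From now on $F_m$ and $A_M$ refer to the empty word.

Suppose that, for some $u$, $k$ and $M$, there is a set $A_0\subset A_M$ of positive measure on which $[u]$ meets $\mathcal L_k$ but $\nu_k[u]=0$. Choose a density point $m_0\in A_0$ and $w^*\in[u]$ with $m_0+S_a(w^*)=k$. For $\ell\ge|u|$ take $x=k-\sum_{i\le\ell}a_iw_i^*$, so that $|x-m_0|\le C\rho^\ell$. On the cylinder $[w_1^*\cdots w_\ell^*]$,

$$m+S_a(w)-k=\rho^\ell\{S_\alpha(\tau^\ell w)-y(m)\}.$$

Given $\tau^\ell w$, this cylinder has probability at least $q_0^\ell$. Thus $\nu_k[u]=0$ forces $F_m'(y(m))=0$ for $m\in A_0$. Summing (S9), we can fix $i$ so large that, for all $\ell\ge|u|$,

$$\rho^{-\ell}\int_{A_0}F_m^{\varepsilon_i}(y(m))\,dm\le\tfrac12 .\tag{S10}$$

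On the other hand, $\rho^{-\ell}\int_{\mathbb R}F_{m_0}^{\varepsilon_i}(y(m))\,dm=1$. Both integrands are at most $1/\varepsilon_i$ and vanish unless $|m-m_0|\le C\rho^\ell$. The relative measure of $A_0$ in this window tends to one. Moreover, by Lemma S4(c),

$$\sup_{\alpha,y}|F_m(y)-F_{m_0}(y)|\le E_{m_0}|p_m^n/p_{m_0}^n-1|+Ce^{-\gamma n}.$$

For fixed $n$ the expectation tends to zero as $m\to m_0$, since by (S1) the means are almost surely not integers. So the supremum tends to zero. The left side of (S10) therefore tends to one as $\ell\to\infty$, a contradiction. ∎

### S1.6 Proofs of Proposition 2.3 and Remark 3.1

Under (G1), the function $\mu(\theta,\cdot)$ determines $m$ and $\phi(z)/\psi(z)$, and hence $\theta$. We also have

$$v^{\mathsf T}\nabla\mu(\theta,\cdot)\equiv0\ \Longrightarrow\ v=0.\tag{S11}$$

Indeed, the derivatives $\dot\phi,\dot\psi$ in the direction $v$ then satisfy $\dot\phi\psi=\phi\dot\psi$, so $\psi$ divides $\dot\psi$. Since $\deg\dot\psi\le\deg\psi$ and $\dot\psi(0)=0$, we get $\dot\psi=0$. Then $\dot\phi=0$, and finally $\dot c=0$.

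*Proof of Remark 3.1.* The distribution of $W_t$ has full support because $q\ge q_0$. So the expected least squares criterion has the unique minimizer $\theta$, and its Hessian there is positive definite by (S11). The means and their first three derivatives are bounded on $\Theta$, and the effect of the initial values decays geometrically. The uniform ergodic theorem gives consistency and convergence of the Hessian. The score at $\theta$ is a sum of bounded martingale differences plus $O(1)$, so Taylor's formula gives the rate $\sqrt T$. ∎

*Proof of Proposition 2.3.* Let $v$ be orthogonal to all the vectors in (R), and put $\varrho_i=v^{\mathsf T}\nabla a_i/a_i$. Replace $w_i$ by $d-w_i$ wherever $a_i<0$. Then

$$\mu=\min\mu+\sum_i|a_i|w_i,\qquad v^{\mathsf T}\nabla\mu=\text{const}+\sum_i\varrho_i|a_i|w_i .$$

By condition 2, the greedy algorithm writes every number in $[0,d_0\sum_{i>j}|a_i|]$ as $\sum_{i>j}|a_i|u_i$ with $u_i\in\{0,\dots,d_0\}$. Since $d-1-d_0\le1+d_0$, each integer $k$ in condition 3 has a sequence $w\in\mathcal L_k$ with all digits in $\{1,\dots,1+d_0\}$, or with all digits in $\{d-1-d_0,\dots,d-1\}$. The two cases are symmetric, so consider the first.

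Fix $j$ and write $|a_j|=\sum_{i>j}|a_i|u_i$. Lower $w_j$ by one and raise $w_i$ by $u_i$ for $i>j$. As $1+2d_0\le d$, the new sequence also lies in $\mathcal L_k$. Therefore

$$\varrho_j|a_j|=\sum_{i>j}\varrho_i|a_i|u_i .$$

So each $\varrho_j$ is a weighted average of later terms. Consequently the sequence $(\varrho_i)$ cannot attain its maximum or its minimum at a last index.

By condition 1 and partial fractions, $\varrho_i$ is an affine function of $i$ plus $o(1)$, so it has a limit in $[-\infty,\infty]$. A nonconstant sequence with such a limit attains one of its extremes at a last index. Hence $(\varrho_i)$ is constant, and $v^{\mathsf T}\nabla\mu$ is an affine function of $\mu$. It vanishes at two integers, so it vanishes identically. By (S11), $v=0$. ∎

### S1.7 Proof of Theorem 3.1

If $\mathcal L_k$ is empty, the term of $M_T$ indexed by $k$ is constant near $\theta$, and we drop it. For the other $k$, Proposition 2.2 gives $\nu_k(\mathcal W)>0$. Define

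$$\Lambda_\theta(v)=\sum_k\int|v^{\mathsf T}\nabla\mu(\theta,w)|\,\nu_k(dw).$$

By Proposition 2.2(2), condition (R) and continuity of the gradient in $w$, we have $\Lambda_\theta(v)\ge\gamma\|v\|$. Note also that $\tilde\mu_t(b)-\mu(b,W_t)=o(1/T)$, uniformly over $t\in\mathcal T$ and $b$ near $\theta$.

*Step 1: counts near the integers.* Fix $k$, $u$ and $j$. Let $1_t$ indicate that $D_t=j$, $W_t\in[u]$ and $\mu_t$ lies in a given interval. This is an event of the type in Lemma S4(c) for $W_{t+1}$, with $\alpha=(0,a_1,a_2,\dots)$. Hence, uniformly in the interval,

$$|E(1_{t+g}\,|\,D_t,D_{t-1},\dots)-E1_t|\le Ce^{-\gamma g}.\tag{S12}$$

Let $N_T(x)=\sum_{t\in\mathcal T}1_t$ for the interval between $k$ and $k+x$. By Proposition 2.2(1) and (S12), as $x\to0$ and $T\to\infty$,

$$EN_T(x)=T|x|\{\nu_k[u]q_k^{\operatorname{sign}x}(j)+o(1)\},\qquad\operatorname{var}N_T(x)\le CT|x| .$$

As in Chan (1993), apply Chebyshev's inequality at the points $x=\pm(1+\eta')^iB'/T$, $i\ge0$. The failure probabilities sum to at most $C_{\eta'}/B'$. Monotonicity of $N_T$ handles the points in between and those with $|x|<B'/T$.

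It follows that for any $C'$ and $\eta'>0$ there is $B$ such that, for large $T$, with probability at least $1-\eta'$,

$$\sup_{|x|\le C'\varrho}\big|N_T(x)-T|x|\nu_k[u]q_k^{\operatorname{sign}x}(j)\big|\le\eta'T\varrho\quad\text{for all }\varrho\in[B/T,2\delta_T].\tag{S13}$$

Since $\max_{t\in\mathcal T}|\tilde\mu_t(\hat\theta_T)-\mu_t|=o_{\mathbb P}(\delta_T)$, the two counts in $\hat Y_k(j)$ equal $T\delta_T\{\nu_k(\mathcal W)q_k^\pm(j)+o_{\mathbb P}(1)\}$. Hence $\hat Y_k(j)\to Y_k(j)$ in probability.

*Step 2: linear decrease of the criterion.* Given $\eta>0$, choose $\ell$ such that $\nabla\mu(\theta,\cdot)$ varies by at most $\eta$ on each cylinder of length $\ell$. Let $b=\theta+v$ with $1/T\le\|v\|\le2\delta_T$. For $u\in\mathcal D^\ell$ put $x_u=-v^{\mathsf T}\nabla\mu(\theta,u00\dots)$. For large $T$ and $W_t\in[u]$, Taylor's formula gives

$$|\tilde\mu_t(b)-\mu_t+x_u|\le2\eta\|v\|,\qquad|\tilde\mu_t(\theta)-\mu_t|\le2\eta\|v\| .$$

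Unless $\mu_t$ is within $2\eta\|v\|$ of $k$ or of $k+x_u$, we therefore have

$$1\{\tilde\mu_t(b)\ge k\}-1\{\tilde\mu_t(\theta)\ge k\}=-\operatorname{sign}(x_u)\,1\{\mu_t\text{ lies between }k\text{ and }k+x_u\}.$$

Use (S13) for the finitely many triples $(k,u,j)$, and let $\|v\|\ge B/T$. For given $k$ and $u$, the number of exceptional times is at most $(8\eta\nu_k[u]+C\eta')T\|v\|$.

The numbers $\sum_jq_k^+(j)Y_k(j)$ and $-\sum_jq_k^-(j)Y_k(j)$ are Kullback–Leibler divergences. They are positive by Proposition 1.1(b). Summing over $k,u,j$ gives, uniformly in $v$,

$$M_T(b)-M_T(\theta)\le-\gamma T\Lambda_\theta(v)+\{C\eta+C_\ell\eta'+o_{\mathbb P}(1)\}T\|v\|,$$

where $C$ and $\gamma$ do not depend on $\ell$. Choose first $\eta$ and then $\eta'$ small, and put $Z_T(v)=\exp\{M_T(\theta+v/T)-M_T(\theta)\}$. For some $\gamma>0$ we obtain

$$\lim_{B\to\infty}\liminf_{T\to\infty}\mathbb P\big\{Z_T(v)\le e^{-\gamma\|v\|}\text{ for all }B\le\|v\|\le2T\delta_T\big\}=1.\tag{S14}$$

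*Step 3: Poisson convergence.* Let $\Pi_T$ consist of the points $(k,T(\mu_t-k),W_t,D_t)$, for $t\in\mathcal T$ and all $k$. Take a finite union of boxes $\{k\}\times I\times[u]\times\{j\}$ with $I$ bounded. Now let $1_t$ indicate that time $t$ contributes a point to this union, and put $\pi_T=E1_t$. By Proposition 2.2(1), $T\pi_T$ tends to the intensity $\iota$ of the union under $\Pi$.

Let $g_T=\lceil\log^2T\rceil$. For fixed $g$, Proposition 2.2(3) gives $TE(1_01_g)\to0$. By (S12), $TE(1_01_g)\le C/T+Ce^{-\gamma g}$. Hence $\sum_{0<g<g_T}E(1_01_g)=o(1/T)$.

Let $n_t$ be the number of points in the union up to time $t$, and let $0\le z\le1$. Then

$$Ez^{n_t}-Ez^{n_{t-1}}=(z-1)E(1_tz^{n_{t-1}}).$$

On the right, replace $n_{t-1}$ by $n_{t-g_T}$, apply (S12), and change back. The total error is $o(1/T)+O(e^{-\gamma g_T}+g_T\pi_T^2)$. Thus, uniformly in $t\in\mathcal T$,

$$Ez^{n_t}=\{1-(1-z)\pi_T\}Ez^{n_{t-1}}+o(1/T).$$

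It follows that $Ez^{n_T}\to e^{-(1-z)\iota}$. Since $\Pi$ is simple, convergence of the means and void probabilities on these unions gives $\Pi_T\to\Pi$ in distribution, by Kallenberg's criterion.

*Step 4: conclusion.* Uniformly over $\|v\|\le B$ and $t\in\mathcal T$,

$$T\{\tilde\mu_t(\theta+v/T)-k\}=T(\mu_t-k)+v^{\mathsf T}\nabla\mu(\theta,W_t)+o(1).$$

So only points with $|x|\le CB$ affect $Z_T$ on this ball. In an almost surely convergent representation of $(\Pi_T,\hat Y)$, the functions $Z_T$ are eventually uniformly bounded there. They converge to $Z$ off finitely many hyperplanes. By dominated convergence, the integrals of $Z_T(v)$ and $vZ_T(v)$ over the ball converge jointly in distribution to those of $Z(v)$ and $vZ(v)$. The same holds for $(1+\|v\|)Z_T(v)$ on bounded annuli.

By (S14), the integral of $(1+\|v\|)Z_T(v)$ over $B\le\|v\|\le2T\delta_T$ is small with high probability when $B$ is large. This bound passes to $Z$ on every bounded annulus, so $\int(1+\|v\|)Z(v)\,dv<\infty$ almost surely.

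With probability tending to one, the rescaled domain of integration of $\tilde\theta_T$ lies between the balls of radii $T\delta_T/2$ and $2T\delta_T$. Since $\int Z>0$, letting $B\to\infty$ proves the theorem. ∎

### S1.8 Proof of Theorem 3.2

We restrict attention to parameters with $h\ne\chi$ for which Lemma S4 and Proposition 2.2 hold. Fix $v$ and put $\theta'=\theta+v/T$. Approximating the gradient on cylinders as in Step 2 of Section S1.7, Proposition 2.2(1) gives

$$T\,\mathbb P_\theta\{\lfloor\mu(\theta',W_t)\rfloor\ne\lfloor\mu(\theta,W_t)\rfloor\}\to\Lambda_\theta(v).$$

The Kullback–Leibler divergence between $q(\cdot|\mu)$ and $q(\cdot|\mu')$ is at most $C(\mu-\mu')^2$ when the integer parts agree. It is always at most $\log(1/q_0)$.

Let $\mathbb P'$ follow $\mathbb P_\theta$ up to time $-T$ and use $\theta'$ afterwards. By the chain rule and Pinsker's inequality, the total variation distance between the distributions of $(D_1,\dots,D_T)$ under $\mathbb P_\theta$ and $\mathbb P'$ is at most $\{\Lambda_\theta(v)\log(1/q_0)\}^{1/2}+o(1)$. This is eventually below $1/4$ if

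$$\Lambda_\theta(v)<\gamma_2:=\{32\log(1/q_0)\}^{-1}.$$

By Lemma S4(b), the corresponding distance between $\mathbb P'$ and $\mathbb P_{\theta'}$ is at most $e_T(\theta')$. Here $e_T(b)$ is the probability under $b$ that $(-T,0]$ contains no free time. It tends to zero for each fixed $b$ under consideration.

Fix $B>0$. We claim that the set of $\theta$ satisfying both

$$\limsup_T\mathbb P_\theta(T\|\bar\theta_T-\theta\|>B)<\tfrac14\quad\text{and}\quad\Lambda_\theta(v)<\gamma_2\ \text{ for some }\|v\|>2B\tag{S15}$$

is null. Suppose not. Since $\Lambda_\theta$ is continuous, $v$ can be taken rational. A countable decomposition then gives a single $v$, an integer $T_0$ and a bounded set $\mathcal S$ of positive measure with the following property. For all $\theta\in\mathcal S$ and $T\ge T_0$, the error probability in (S15), the distance between $\mathbb P_\theta$ and $\mathbb P'$, and $e_T(\theta)$ are all below $1/4$.

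By continuity of translation in $L^1$, for large $T$ there is $\theta\in\mathcal S$ with $\theta'=\theta+v/T\in\mathcal S$. The two sample distributions are then at total variation distance less than $1/2$. But the event $\{T\|\bar\theta_T-\theta\|\le B\}$ has probability above $3/4$ under $\theta$. Since $\|v\|>2B$, it has probability below $1/4$ under $\theta'$. This contradiction proves the claim.

Discard these null sets for all rational $B$. If $T(\bar\theta_T-\theta)\to0$ in probability, then (S15) holds for small $B$, because $\Lambda_\theta(v)\le C\|v\|$. This proves part 1.

If $h<\chi$ or (R) fails, Proposition 2.2(2) shows that $\Lambda_\theta$ vanishes on a line through the origin. Boundedness of $T(\bar\theta_T-\theta)$ in probability would then give (S15) for large $B$. This proves part 2. ∎
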